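\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{trick}[theorem]{Trick}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\newcommand{\F}{\mathbf{F}_2}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\TM}{\mathsf{M}}

\begin{document}

\title{Beyond Finite Approximation: A Converse for Memoryless Sources
That Holds for Countable Auxiliary Alphabets and Fails for General Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A converse valid on all countable alphabets is shown to fail on general
alphabets, already in its first-order term. For every $\epsilon>0$,
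there is a memoryless source on finite alphabets for which a fixed
linear combination of conditional entropies, involving $n$ source
letters and three auxiliary variables, is at least $(1-\epsilon)n$ bits
whenever the auxiliary alphabets are countable, and at most
$\epsilon n$ bits for suitable real-valued auxiliary variables. With two
auxiliary variables and finite terms, no gap is possible. The proof
bounds the information spectrum by a matrix trace and uses the
undecidability theorem of Bowen, Chapman, and Vidick. It also yields a
coding problem with the same gap, and shows that no algorithm
approximates the countable-alphabet optimum for all sources.
\end{abstract}

\section{Introduction}

Information measures on general alphabets are traditionally defined
through finite quantizations \cite{pinsker}, and coding theorems are
expected to follow the same route. Yang, Honold, and Zhang \cite{yhz}
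developed this idea for the one-shot bounds of the information-spectrum
approach \cite{hv}. They carried it out for separate random number
generation and proposed it as a general way of passing from finite to
arbitrary alphabets. The underlying question is whether a bound that is
true on all finite alphabets must be true on general ones, at least to
first order. A negative answer faces two obstacles:

1) The failure of quantization is not enough. To recover $H(A\mid B)$,
one refines $B$ faster than $A$, and no such order exists when variables
are conditioned on one another in a cycle. But some other finite model
may still have the right entropies, so all of them must be excluded.

2) Rates are insensitive. Revealing $o(n)$ bits changes no entropy rate,
although it may change the distribution completely. It is therefore not
enough to exclude the models that are close in statistical distance.

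This paper gives a negative answer for converses about a fixed
memoryless source. For every $\epsilon>0$, we prove that there is such a
source $(X^n,Y^n)$, on finite alphabets, for which
\begin{multline}\label{eq:intro}
\sum_{i=1}^3\bigl[I(X^n;W_i)+H(W_iY_i^n\mid W_{i-1}X_i^n)\bigr]\\
\ge(1-\epsilon)n
\end{multline}
holds for every $n$ and all $W_1$, $W_2$, $W_3=W_0$ on countable
alphabets, while the left side is at most $\epsilon n$ for some
real-valued $W_i$ (Theorem~\ref{th:main}). The bound is nearly sharp,
since finite alphabets always allow a value of at most $n$. The
counterexample has no infinite terms. Moreover, three auxiliary
variables are necessary: with two, all finite conditional entropies can
be approximated together on finite alphabets (Theorem~\ref{th:two}).
We stress that \eqref{eq:intro} assumes the given law of $(X^n,Y^n)$,
and that the source is obtained by an existence argument.

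Positive transfer results include \cite{yhz} and Chan's theorem on
balanced inequalities for variables with a joint density \cite{chan}.
The closest negative result is the disproof of the Aldous--Lyons
conjecture \cite{bclv,bcv}, which builds on \cite{mip}; see also
\cite{manzoor}. It concerns the approximation of local statistics and
does not address the second obstacle. We use the main theorem of
\cite{bcv} as an input. Our source adapts H\aa stad's three-query test
\cite{hastad}, together with Khot's smoothness condition \cite{khot}.
Taller and Vidick \cite{tv} analyzed H\aa stad's test against entangled
players. The new steps here are the passage from classical information
densities to entangled strategies, and a version of the test that can be
passed with permutations and remains exponentially sound at every
blocklength.

Undecidability is known for the exact validity of information
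inequalities \cite{li,bag}, and for problems about channels with memory
\cite{epg} or with entangled senders \cite{lals}.
Theorem~\ref{th:uncomputable} below concerns classical memoryless
sources and rules out even a coarse approximation.

The following notation is used. Logarithms are to base $2$, $h$ is the
binary entropy function, and $[n]=\{1,\dots,n\}$. A general alphabet is
a standard Borel space, and countable includes finite. We put
\[
\imath(A\mid B):=-\log P_{A\mid B}(\{A\}\mid B)\in[0,+\infty].
\]
This is the logarithm of the likelihood ratio that appears in the bounds
of \cite{yhz}. Its mean $H(A\mid B)$ obeys the chain rule and is the
supremum over finite quantizations of $A$ \cite{rokhlin}. For
finite-valued $A$, we put $\imath(A;B):=\imath(A)-\imath(A\mid B)$, with
mean $I(A;B)=H(A)-H(A\mid B)$. Thus \eqref{eq:intro} is linear in
conditional entropies. For matrices, $\|\cdot\|$ is the operator norm
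and $\|M\|_2^2=\tr(M^*M)$, with the trace unnormalized.

\section{The Trace Approach}\label{sec:approach}

This section states the tools. They are proved in
Section~\ref{sec:proofs}.

A \emph{source} is a random vector $X=(X_0,X_1,X_2,X_3)$ on finite
alphabets $\cX_i$, with $\cX_0=\F$. Given $X$, let $Y=(Y_1,Y_2,Y_3)$ be
uniform on the four triples in $\F^3$ whose sum is $X_0$. Let
$(X^n,Y^n)$ consist of $n$ independent copies of $(X,Y)$.

An \emph{$n$-letter extension} is any triple $W=(W_1,W_2,W_3)$ jointly
distributed with $(X^n,Y^n)$. With $W_0:=W_3$, we define
\[
D_n(W):=\sum_{i=1}^3\bigl[\imath(X^n;W_i)
 +\imath(W_iY_i^n\mid W_{i-1}X_i^n)\bigr]
\]
and $\Delta_n(W):=\E D_n(W)$, which is the left side of
\eqref{eq:intro}.

The argument rests on three ideas.

\begin{trick}[From entropies to traces]
On countable alphabets, the transition from $W_{i-1}$ to $W_i$ is a
matrix. Going once around the cycle gives a trace, which is a sum of
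nonnegative terms. If $D_n$ is often small, this trace is large.
\end{trick}

\begin{trick}[From traces to games]
For a suitable source, the Fourier coefficients of two of the matrices
define measurements in a two-player game. Parallel repetition then makes
the trace exponentially small, whatever the size of the matrices.
\end{trick}

\begin{trick}[From undecidability to a general alphabet]
Group actions give extensions with small $\Delta_n$. If no suitable
measure-preserving action exists, a finite linear program certifies
this. Since non-halting cannot always be certified, some source has such
an action although all its traces are small.
\end{trick}

We now give the precise statements.

\begin{definition}\label{de:bias}
The \emph{$k$-letter bias} $b_k(X)$ is the supremum of the absolute
value of
\[
\E\Bigl[(-1)^{\sum_{t}X_{0,t}}
\tr\bigl(\Lambda_1M_1(X_1^k)\Lambda_0M_3(X_3^k)M_2(X_2^k)\bigr)\Bigr]
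\]
over finite matrices of compatible sizes with
$\|\Lambda_0\|_2,\|\Lambda_1\|_2\le1$ and $\|M_i(x_i^k)\|\le1$. Thus
$b_0=1$. The source is \emph{$\eta$-hard} if $b_k(X)\le\eta^k$ for all
$k$.
\end{definition}

\begin{proposition}\label{pr:trace}
Let $X$ be $\eta$-hard, and let $\cW_1$, $\cW_2$, $\cW_3=\cW_0$ be
countable. For $x\in\cX_i^n$ and $y\in\F^n$, let $K_i(x,y)$ be a
$\cW_i\times\cW_{i-1}$ matrix with nonnegative entries such that
$\|\sum_yK_i(x,y)\|\le1$. For $j=0,1$, let $\Lambda_j$ be a nonnegative
diagonal matrix on $\cW_j$ with $\|\Lambda_j\|_2\le1$. Then
\[
\tau:=\E\sum_{y_1+y_2+y_3=X_0^n}\tr(\Lambda_1K_1\Lambda_0K_3K_2)
\le\Bigl(\frac{1+\eta}{2}\Bigr)^n,
\]
where $K_i$ stands for $K_i(X_i^n,y_i)$.
\end{proposition}

\begin{theorem}\label{th:converse}
Let $X$ be $\eta$-hard and $c=1-\log(1+\eta)$. Every $n$-letter
extension on countable alphabets satisfies $\Delta_n(W)\ge cn$ and, for
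all $r>0$,
\[
P\{D_n(W)\le cn-r\}\le2^{-2r/9}.
\]
\end{theorem}

Extensions with a small value of $\Delta_n$ come from the following
objects.

\begin{definition}\label{de:action}
Let $\Gamma$ be the direct product of the free group on the disjoint
union $\cX_1\sqcup\cX_2\sqcup\cX_3$ with a group $\{1,J\}$ of order two.
A \emph{signed action} for $X$ is a measure-preserving action of
$\Gamma$ on a standard Borel probability space $(\Omega,\lambda)$ in
which $J$ has no fixed point. Its \emph{value} is the probability that
\[
\gamma(X):=J^{X_0}X_3X_2X_1
\]
fixes $\omega$, where $\omega\sim\lambda$ is independent of $X$.
\end{definition}

\begin{theorem}\label{th:direct}
Let $0<\eta\le1/2$. If $X$ has a signed action of value at least
$1-\eta$, then it has a $1$-letter extension with
\[
\Delta_1(W)\le3h(\eta)+\eta
\]
and with all $H(W_i\mid W_j)$ finite. If $\Omega$ is finite, so are the
alphabets of this extension.
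\end{theorem}

\begin{theorem}\label{th:reduction}
For every rational $\eta\in(0,1/2]$, there is an algorithm that maps a
Turing machine $\TM$ to a source with rational probabilities such that:

1) If $\TM$ halts, the source has a signed action on a finite set with
value at least $1-\eta$.

2) If $\TM$ does not halt, the source is $\eta$-hard.
\end{theorem}

\begin{corollary}\label{co:both}
For every rational $\eta\in(0,1/2]$, some source with rational
probabilities is $\eta$-hard and has a signed action of value at least
$1-\eta$.
\end{corollary}

The last result of this section is a positive one. It allows two
variables to be conditioned on each other.

\begin{theorem}\label{th:two}
Let $S=(S_1,\dots,S_m)$ be finite-valued, and let $V,W$ have general
alphabets. For every $\epsilon>0$, there is a finite-valued $(S',V',W')$
with $P_{S'}=P_S$ such that every finite conditional entropy between
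subfamilies of $(S_1,\dots,S_m,V,W)$ is within $\epsilon$ of its primed
counterpart.
\end{theorem}

Hence a linear inequality in conditional entropies of a given finite
source and two auxiliary variables, if valid on finite alphabets, is
valid on general alphabets whenever its terms are finite.

\section{An Example: Separate Generation of Shares with a Borrowed
Register}

We first state the main result in terms of entropies, and then as a
coding theorem.

\begin{theorem}\label{th:main}
For every $\epsilon\in(0,1/2)$, there is a source $X$ with rational
probabilities such that the following hold for every $n$.

1) Every $n$-letter extension on countable alphabets satisfies
$\Delta_n(W)\ge(1-\epsilon)n$ and, for all $r>0$,
\[
P\{D_n(W)\le(1-\epsilon)n-r\}\le2^{-2r/9}.
\]

2) Some $n$-letter extension with $W_i\in[0,1]$ and all
$H(W_i\mid W_j)$ finite satisfies $\Delta_n(W)\le\epsilon n$.
\end{theorem}

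\begin{IEEEproof}
Choose a rational $\eta\in(0,1/2]$ with
\begin{equation}\label{eq:eta}
3h(\eta)+\eta\le\epsilon,\qquad\log(1+\eta)\le\epsilon,
\end{equation}
and take the source of Corollary~\ref{co:both}.

1) Converse part: This is Theorem~\ref{th:converse}.

2) Direct part: Take $n$ independent copies of the extension in
Theorem~\ref{th:direct}. All the entropies are additive over the copies,
and every standard Borel space has a Borel embedding in $[0,1]$.
\end{IEEEproof}

For an arbitrary source, let $\Delta_{\mathrm c}(X)$ be the infimum of
$\Delta_n(W)/n$ over all $n$ and all extensions on countable alphabets.
The choice $W_1=W_2=W_3=(Y_1+X_0,Y_2,Y_3)$ is independent of $X$ and
gives $\Delta_1=H(X_0\mid X_1)$. Hence $0\le\Delta_{\mathrm c}(X)\le1$.

\begin{theorem}\label{th:uncomputable}
Fix $\epsilon\in(0,1/2)$. No algorithm, given a source with rational
probabilities, distinguishes $\Delta_{\mathrm c}(X)\le\epsilon$ from
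$\Delta_{\mathrm c}(X)\ge1-\epsilon$.
\end{theorem}

\begin{IEEEproof}
Apply Theorem~\ref{th:reduction} with $\eta$ as in \eqref{eq:eta}. By
Theorems~\ref{th:direct} and \ref{th:converse}, the first case occurs if
$\TM$ halts and the second if it does not.
\end{IEEEproof}

We turn to the coding problem. Three terminals observe $X_1^n$, $X_2^n$,
and $X_3^n$, and want to output strings in $\F^n$ whose sum is $X_0^n$.
They may borrow a register, which they must return unchanged, as in
catalytic computation \cite{cat}. The designer chooses a probability
space $(\cW,\lambda)$. The initial content of the register has law
$\lambda$ and is independent of $X^n$.

A helper sees $X^n$ and this content, and broadcasts one of $N$
messages. The register then visits terminals $1$, $2$, $3$ in turn. Each
terminal computes its output from its observation, the message, and the
current content. It then applies to the register a $\lambda$-preserving
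bijection determined by its observation and the message. The code
\emph{succeeds} if the outputs sum to $X_0^n$ and the final content
equals the initial one. Rate $n^{-1}\log N=1$ always suffices.

\begin{corollary}\label{co:coding}
For the source in the proof of Theorem~\ref{th:main}:

1) Every code with a countable register, of any size, succeeds with
probability at most $N2^{-(1-\epsilon)n}$.

2) There are codes with standard Borel registers and
$N\le2^{\epsilon n}$ whose success probability tends to $1$.
\end{corollary}

\begin{IEEEproof}
1) Converse part: Fix the message. Let $K_i(x,y)$ have entry $1$ at
$(w',w)$ if terminal $i$, on observation $x$ and content $w$, outputs
$y$ and passes on $w'$. Let its other entries be $0$. Then
$\sum_yK_i(x,y)$ is a permutation matrix. Let
$\Lambda_0=\Lambda_1=\mathrm{diag}(\sqrt\lambda)$. Since the bijections
preserve $\lambda$, the quantity $\tau$ in Proposition~\ref{pr:trace} is
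the probability that this message leads to success. Sum over the $N$
messages.

2) Direct part: Use $(\Omega,\lambda)^n$, where $\Omega$ carries the
signed action. Fix a Borel map $\sigma:\Omega\to\F$ with
$\sigma(J\omega)=\sigma(\omega)+1$. For each letter, the helper reports
whether $\gamma(X)$ fixes the content, and reports $X_0$ if it does not.
The reports are i.i.d.\ with entropy at most $h(\eta)+\eta<\epsilon$, so
rate $\epsilon$ suffices with probability tending to $1$.

In the first case, terminal $i$ replaces the content $\omega$ by
$X_i\omega$ and outputs $\sigma(\omega)+\sigma(X_i\omega)$. The final
content is then $J^{X_0}$ times the initial one. To remove this factor,
let the register hold only the $J$-orbit of $\omega$ in each letter. The
updates and outputs are well defined on orbits, because $J$ is central.
The outputs sum to $X_0$, and the orbit is restored. In the second case,
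the content is left alone and the outputs are $X_0,0,0$.
\end{IEEEproof}

\begin{remark}
For the extension in part 2) of Theorem~\ref{th:main}, $D_n$ is a sum of
$n$ i.i.d.\ integrable terms. So the probability bounded in part 1)
tends to $1$ for every fixed $r$, and the information-spectrum bound
fails together with the entropy bound. In the problem treated in
\cite{yhz}, the side information is conditioned on nothing and can be
quantized last. It is the cycle $W_1,W_2,W_3$ that creates the gap here.
\end{remark}

\section{The Proofs of Results in Section~\ref{sec:approach}}
\label{sec:proofs}

\begin{IEEEproof}[Proof of Proposition~\ref{pr:trace}]
All terms of $\tau$ are nonnegative, so by monotone convergence we may
pass to finite submatrices. For $T\subseteq[n]$, let
\[
M_i^T(x):=\sum_y(-1)^{\sum_{t\in T}y_t}K_i(x,y).
\]
Its entries are dominated in absolute value by those of
$\sum_yK_i(x,y)$, so $\|M_i^T(x)\|\le1$. Expanding the indicator of
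$y_1+y_2+y_3=X_0^n$ in characters gives
\[
\tau=2^{-n}\sum_T\E\Bigl[(-1)^{\sum_{t\in T}X_{0,t}}
\tr(\Lambda_1M_1^T\Lambda_0M_3^TM_2^T)\Bigr].
\]
Conditioning on the letters outside $T$ shows that the term indexed by
$T$ is at most $b_{|T|}\le\eta^{|T|}$. Now sum over $T$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:converse}]
We drop the superscript $n$ and write $P$ for all marginal and
conditional mass functions. Let $\Lambda_j=\mathrm{diag}\sqrt{P(w_j)}$.
Let the entry of $K_i(x_i,y_i)$ at $(w_i,w_{i-1})$ be
\[
\kappa_i:=\frac{P(w_{i-1},w_i,y_i\mid x_i)}
 {\sqrt{P(w_{i-1}\mid x_i)P(w_i\mid x_i)}},
\]
or $0$ if this is undefined. The Cauchy--Schwarz inequality gives
$\|\sum_{y_i}K_i(x_i,y_i)\|\le1$. Let $Z$ be the value at $(X,Y,W)$ of
\[
\frac{P(x)\sqrt{P(w_0)P(w_1)}\,\kappa_1\kappa_2\kappa_3}{P(x,y,w)}.
\]
Since $Y_1+Y_2+Y_3=X_0$, the sum defining $\E Z$ is part of the sum
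defining $\tau$. Hence $\E Z\le2^{-cn}$ by Proposition~\ref{pr:trace}.

We have $P(x,y,w)\le\sqrt{P(x,w_0)P(x,w_1)}$. Also, because the factors
$P(w_{i-1})/P(w_i)$ cancel around the cycle,
\begin{align*}
\sum_i\log\kappa_i={}&-\sum_i\imath(W_iY_i\mid W_{i-1}X_i)\\
&+\frac12\sum_i\bigl[\imath(X_i;W_{i-1})-\imath(X_i;W_i)\bigr].
\end{align*}
It follows that
\begin{align*}
\log Z&\ge-\tfrac12\imath(X;W_0)-\tfrac12\imath(X;W_1)
 +\sum_i\log\kappa_i\\
&=-D_n+\tfrac12(\xi_1+\dots+\xi_7),
\end{align*}
where the $\xi_j$ are $\imath(X;W_2)$ and, for $i\in[3]$, the variables
\[
\imath(X_i;W_{i-1})\quad\text{and}\quad
\imath(X;W_i)-\imath(X_i;W_i).
\]
Each $\xi_j$ is the log-likelihood ratio of a true marginal to another
probability mass function, so $\E2^{-\xi_j}\le1$. H\"older's inequality
with weights $2/9,1/9,\dots,1/9$ now gives
\[
\E2^{-2D_n/9}\le(\E Z)^{2/9}\prod_{j=1}^7(\E2^{-\xi_j})^{1/9}
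\le2^{-2cn/9}.
\]
The two claims follow from the inequalities of Jensen and Markov.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:direct}]
Fix a Borel linear order on $\Omega$ and let
$\sigma(\omega)=1\{\omega<J\omega\}\in\F$, so that
$\sigma(J\omega)=\sigma(\omega)+1$. Write $\bar\omega$ for the $J$-orbit
of $\omega$. Take $X$, $\omega_0\sim\lambda$, and $R=(R_1,R_2,R_3)$
independent, with $R$ uniform on the triples in $\F^3$ of sum $0$. Put
$\omega_i=X_i\omega_{i-1}$ for $i\in[3]$. The event
$C=\{\omega_3=J^{X_0}\omega_0\}$ has probability at least $1-\eta$.

On $C$, define
\[
W_i=(\bar\omega_i,R),\qquad
Y_i=R_i+\sigma(\omega_{i-1})+\sigma(\omega_i).
\]
Off $C$, define $W_i=(*,R)$ with a new symbol $*$, and
$Y=R+(X_0,0,0)$. In both cases the $Y_i$ sum to $X_0$, and $R$ makes $Y$
uniform among such triples given $X$.

On $C$ we have $\bar\omega_3=\bar\omega_0$. Since $J$ is central,
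$(W_i,Y_i)$ is therefore a function of $(W_{i-1},X_i)$, except for the
bit $Y_1$ off $C$. As $W_0$ determines $1_C$, the three conditional
entropies in $\Delta_1$ sum to at most $\eta$.

The action preserves $\lambda$, so $(\omega_i,R)$ is independent of $X$.
As $W_i$ is a function of $(\omega_i,R,1_C)$, we get
$I(X;W_i)\le H(1_C)\le h(\eta)$. Finally, $W_i$ is a function of
$(W_j,X)$, so $H(W_i\mid W_j)\le H(X)$.
\end{IEEEproof}

The next proof uses two-player games. In a \emph{game}, Alice and Bob
receive a random pair of questions $(q,q')$ and return answers $(a,a')$,
which win or lose according to a fixed rule. All sets are finite. An
\emph{entangled strategy} produces the answers with probability
\begin{equation}\label{eq:strategy}
p(a,a'\mid q,q')=\tr(\Lambda^*A^q_a\Lambda B^{q'}_{a'}),
\end{equation}
where the matrices are finite, $\|\Lambda\|_2=1$, and $A^q_a$,
$B^{q'}_{a'}$ are positive semidefinite with
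$\sum_aA^q_a=\Id$ and $\sum_{a'}B^{q'}_{a'}=\Id$. The supremum of the
winning probability is $\mathrm{val}^*(G)$. It is unchanged if shared
randomness is allowed, or if the three normalizations are relaxed to
upper bounds. The game $G^k$ consists of $k$ independent rounds played
in parallel, all of which must be won. In a \emph{projection game}, the
questions and Alice's answer leave at most one winning answer for Bob.

A \emph{tailored game} \cite{bclv,bcv} is given by a finite graph with a
positive rational probability distribution on its oriented edges. Each
vertex $s$ has its own finite set of Boolean variables, some of which
are called \emph{readable}. Each edge $e=(s,s')$ has a set $\cA_e$ of
accepted assignments to the variables at its endpoints. For each value
of the readable variables, the corresponding part of $\cA_e$ must be
empty or an affine space over $\F$. The players receive $s$ and $s'$ and
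return assignments. A strategy is \emph{synchronous} if it has the form
$\tr(P^s_aP^{s'}_{a'})/d$ with projective measurements $P^s$ in
dimension $d$.

A \emph{perfect permutation strategy} assigns to every variable a signed
permutation matrix of square $\Id$, all of one size, such that the
readable variables receive diagonal matrices. Along each edge $e$, the
matrices must commute, and their joint spectrum must lie in $\cA_e$,
with eigenvalue $(-1)^b$ read as the bit $b$.

\begin{IEEEproof}[Proof of Theorem~\ref{th:reduction}]
We start from the tailored game of Proposition~\ref{pr:bcv} and put
$\theta=\eta^6/4$.

(a) \emph{A projection game.}
In the game $G_0$, Alice receives a random edge $e$ and Bob a uniformly
chosen endpoint $s$. They win if her assignment lies in $\cA_e$ and
restricts to his. We claim that there is a universal $\delta_0>0$ such
that $\mathrm{val}^*(G_0)\le1-\delta_0$ whenever $\TM$ does not halt.

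Suppose a strategy wins with probability $1-\delta$. By Naimark dilation
and polar decomposition, we may take the measurements projective and
$\Lambda$ positive semidefinite. Let $A^{e,s}_a$ be the marginal at $s$
of Alice's measurement. Then
\[
\E\sum_a\tr(\Lambda A^{e,s}_a\Lambda B^s_a)\ge1-\delta.
\]
The form $(A,B)\mapsto\tr(\Lambda A\Lambda B)$ is positive semidefinite
on Hermitian matrices, so Cauchy--Schwarz gives
\begin{equation}\label{eq:sync}
\E\sum_a\tr(\Lambda B^s_a\Lambda B^s_a)\ge(1-\delta)^2\ge1-2\delta.
\end{equation}
Expanding the squares, we obtain
\begin{align*}
\E\sum_a\|A^{e,s}_a\Lambda-\Lambda B^s_a\|_2^2&\le2\delta,\\
\E\sum_a\|B^s_a\Lambda-\Lambda B^s_a\|_2^2&\le4\delta.
\end{align*}
These bounds at most double if $s$ is always the first, or always the
second, endpoint. For $e=(s,s')$, consider the four families
\[
B^s_a\Lambda B^{s'}_{a'},\quad\Lambda B^s_aB^{s'}_{a'},\quad
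A^{e,s}_a\Lambda B^{s'}_{a'},\quad A^{e,s}_aA^{e,s'}_{a'}\Lambda.
\]
In the norm $(\E\sum_{a,a'}\|\cdot\|_2^2)^{1/2}$, consecutive families
differ by at most $\sqrt{8\delta}$, $2\sqrt\delta$, and $2\sqrt\delta$.
The last family, restricted to rejected pairs $(a,a')$, has norm at most
$\sqrt\delta$. Hence the entangled strategy
$\|B^s_a\Lambda B^{s'}_{a'}\|_2^2$ loses the tailored game with
probability at most $64\delta$.

By \eqref{eq:sync} and Proposition~\ref{pr:sync}, applied to the
symmetrized edge distribution, some synchronous strategy loses with
probability $O(\delta^{c'})$, with universal constants. For small
$\delta$ this contradicts Proposition~\ref{pr:bcv}, which proves the
claim.

(b) \emph{Repetition.}
Define $G_1$ as follows. With probability $\theta$, play $G_0$.
Otherwise give Bob the same edge $e$ as Alice, and require equal answers
in $\cA_e$. This is a projection game, and
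$\mathrm{val}^*(G_1)\le1-\theta\delta_0$ if $\TM$ does not halt. By
Proposition~\ref{pr:dsv}, there is an integer $u$, depending only on
$\eta$, such that in this case $G:=G_1^u$ satisfies
\begin{equation}\label{eq:rep}
\mathrm{val}^*(G^k)\le\theta^k\qquad\text{for all }k\ge0.
\end{equation}

A question $q$ of either player in $G$ is a list of edges and vertices.
Let $\cA_q$ be the set of lists of assignments that are accepted at each
edge in the list. Fixing all readable variables partitions $\cA_q$ into
nonempty affine spaces, which we call \emph{cells}. For a question pair
$(q,q')$, the restriction $\pi:\cA_q\to\cA_{q'}$ maps each cell affinely
into a cell. Two distinct cells of $\cA_q$ differ at some position of
the list, and Bob receives the whole edge there with probability
$1-\theta$. So for any two distinct cells,
\begin{equation}\label{eq:smooth}
P\{\pi\text{ maps them into the same cell}\mid q\}\le\theta.
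\end{equation}

(c) \emph{The source.}
Let $F_q$ be the vector space of maps $\cA_q\to\F$ that are affine on
every cell. Draw $(q,q')$ as in $G$. Then draw, independently, a fair
bit $X_0$, uniform elements $f\in F_q$ and $g\in F_{q'}$, and a noise
$\nu\in F_q$. Independently on each cell, $\nu$ is zero with probability
$1-\eta$ and is a uniformly random affine map otherwise. Put
\begin{gather*}
X_1=(q,f),\qquad X_3=(q',g),\\
X_2=(q,\;f+g\circ\pi+\nu+X_0).
\end{gather*}
This law is rational and computable from $\TM$.

(d) \emph{The halting case.}
Take the $u$-fold tensor power of a perfect permutation strategy, with
the variables at position $j$ acting on the $j$th factor. For a question
$q$ of either player, let $(P^q_a)_{a\in\cA_q}$ be the joint spectral
projections of its variables. Define
\[
U_q(f):=\sum_{a\in\cA_q}(-1)^{f(a)}P^q_a,\qquad f\in F_q.
\]
The sum of the $P^q_a$ over a cell is a diagonal projection, because the
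readable matrices are diagonal. It commutes with the matrices of all
variables of $q$. On its range, $U_q(f)$ is plus or minus a product of
these matrices, because $f$ is affine on the cell. Hence $U_q(f)$ is a
signed permutation matrix.

Let $\Gamma$ act on the signed basis vectors, with the uniform measure,
by $(q,f)\mapsto U_q(f)$ and $J\mapsto-\Id$. Each $U_q$ is a
homomorphism, $U_q(1)=-\Id$, and $U_{q'}(g)=U_q(g\circ\pi)$. Therefore
$\gamma(X)$ acts as $U_q(\nu)$. This matrix fixes a signed basis vector
whenever $\nu$ vanishes on the cell to which the vector belongs. So the
value is at least $1-\eta$.

(e) \emph{Decoding a functional.}
A linear functional $\chi$ on $F_q$ has one component for each cell. Let
$|\chi|$ be the number of nonzero components, so that
\[
\E(-1)^{\chi(\nu)}=(1-\eta)^{|\chi|}.
\]
A component that takes the value $1$ on the constant map $1$ is
evaluation at a unique point of its cell. Let $L(\chi)\subseteq\cA_q$ be
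the set of these points. To \emph{decode} $\chi$, choose a uniform
element of $L(\chi)$, or an arbitrary answer if $L(\chi)$ is empty. Call
$\chi$ \emph{odd} if $\chi(1)=1$. In that case
$1\le|L(\chi)|\le|\chi|$.

Let $\pi\chi$ be the functional $g\mapsto\chi(g\circ\pi)$ on $F_{q'}$.
Say that $\chi$ \emph{collides} if $\pi$ maps two cells with nonzero
components into the same cell. Define
\[
\beta:=(1-\eta)^{2|\chi|}1\{\chi\text{ collides}\}.
\]
Since $m(1-\eta)^m\le1/\eta$ for every integer $m\ge0$,
\eqref{eq:smooth} gives, for fixed $q$ and $\chi$,
\begin{equation}\label{eq:beta}
\E_{q'}\beta\le|\chi|^2\theta(1-\eta)^{2|\chi|}\le\theta/\eta^2.
\end{equation}

For a functional $\psi$ on $F_{q'}$, let $\alpha$ be the probability
that independent decodings of $\chi$ and $\psi$ win $G$ on $(q,q')$.
Suppose that $\chi$ is odd and $\psi=\pi\chi$. If $\chi$ does not
collide, then $\pi$ maps $L(\chi)$ bijectively onto $L(\psi)$, so
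$\alpha\ge1/|\chi|$. With or without a collision, therefore,
\begin{equation}\label{eq:split}
(1-\eta)^{2|\chi|}\le\alpha/\eta+\beta.
\end{equation}

(f) \emph{The non-halting case.}
Take matrices as in Definition~\ref{de:bias}, and let $b$ be the
expectation appearing there. Now $q$, $q'$, $\chi$, and $\psi$ denote
$k$-tuples, and $|\chi|=\sum_t|\chi_t|$. Define the Fourier coefficients
\[
\hat M_1(\chi):=\E_f\bigl[(-1)^{\sum_t\chi_t(f_t)}M_1(q,f)\bigr],
\]
and likewise $\hat M_2(\chi)$ and $\hat M_3(\psi)$. The first two depend
on $q$, and the third on $q'$. Averaging over $f$, $g$, $X_0^k$, and
$\nu$ gives
\begin{multline*}
b=\E_{q,q'}\sum_{\chi}(1-\eta)^{|\chi|}\\
\times\tr\bigl(\hat M_1(\chi)\Lambda_0\hat M_3(\pi\chi)
\hat M_2(\chi)\Lambda_1\bigr),
\end{multline*}
where the sum is over the tuples with every $\chi_t$ odd. Parseval's
identity gives $\sum_\chi\|\hat M_2(\chi)\Lambda_1\|_2^2\le1$. By
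Cauchy--Schwarz and \eqref{eq:split},
\begin{equation}\label{eq:cs}
|b|^2\le\E_{q,q'}\sum_{\chi,\psi}p(\chi,\psi)
\prod_{t=1}^k\Bigl(\frac{\alpha_t}{\eta}+\beta_t\Bigr),
\end{equation}
where the sum now runs over all tuples and
\[
p(\chi,\psi):=\|\hat M_1(\chi)\Lambda_0\hat M_3(\psi)\|_2^2.
\]
This has the form \eqref{eq:strategy} with
$A_\chi=\hat M_1(\chi)^*\hat M_1(\chi)$ and
$B_\psi=\hat M_3(\psi)\hat M_3(\psi)^*$. Both families sum to at most
$\Id$, again by Parseval's identity.

Write $\mu$ for integration over $(q,q',\chi,\psi)$ against the
subprobability measure in \eqref{eq:cs}, and fix $T\subseteq[k]$. The
players can sample the questions in $T$ by shared randomness, measure
$\chi$ and $\psi$, and decode. So \eqref{eq:rep} gives
\[
\mu\Bigl(\prod_{t\notin T}\alpha_t\Bigr)\le\theta^{k-|T|}.
\]
Next, $\sum_\psi p(\chi,\psi)\le\tr(\Lambda_0^*A_\chi\Lambda_0)$. The
right side does not depend on $q'$ and has sum at most $1$ over $\chi$.
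The $q'_t$ are independent given $q$, so \eqref{eq:beta} gives
\[
\mu\Bigl(\prod_{t\in T}\beta_t\Bigr)\le(\theta/\eta^2)^{|T|}.
\]
All $\alpha_t$ and $\beta_t$ lie in $[0,1]$. Hence, by Cauchy--Schwarz,
\[
\mu\Bigl(\prod_{t\notin T}\frac{\alpha_t}{\eta}
\prod_{t\in T}\beta_t\Bigr)\le\Bigl(\frac{\sqrt\theta}{\eta}\Bigr)^k.
\]
Expanding the product in \eqref{eq:cs} yields
$|b|^2\le(2\sqrt\theta/\eta)^k=\eta^{2k}$. Thus the source is
$\eta$-hard.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{co:both}]
We follow the compactness argument of \cite{bclv}. Say that a source has
property $(*)$ if there is a random subset $\mathsf H$ of $\Gamma$,
independent of $X$, such that $\mathsf H$ is almost surely a subgroup
not containing $J$, its law is invariant under conjugation, and
\[
P\{\gamma(X)\in\mathsf H\}\ge1-\eta.
\]
A signed action of value at least $1-\eta$ gives $(*)$, with $\mathsf H$
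the stabilizer of a random point. The converse follows from
Proposition~\ref{pr:agv}, after deleting the invariant null set of
points fixed by $J$.

For a source with rational probabilities, $(*)$ is a computable list of
rational linear equations and one weak inequality in the probabilities
of cylinder sets of $\{0,1\}^\Gamma$. The space of probability measures
on $\{0,1\}^\Gamma$ is compact. So if $(*)$ fails, a finite part of the
list has no solution, which linear programming detects. Hence the
machines whose source in Theorem~\ref{th:reduction} fails $(*)$ form a
recursively enumerable set.

This set contains no halting machine. It cannot contain all non-halting
machines, since these are not recursively enumerable. So the source of
some non-halting machine has property $(*)$, and that source is
$\eta$-hard.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:two}]
By the chain rule, every conditional entropy in question has the form
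\[
H(A\mid B)+H(S_T\mid A,B)-H(S_{T'}\mid B),
\]
where $A,B$ are subfamilies of $(V,W)$ and $T'\subseteq T\subseteq[m]$.
It suffices to approximate all $H(S_T\mid B)$ and all finite
$H(A\mid B)$.

Let $V_k$ and $W_l$ be increasing finite quantizations that generate $V$
and $W$. The terms $H(S_T\mid B)$ are recovered as $k,l\to\infty$, by
martingale convergence. If $H(V,W)<\infty$, so are all the other terms.
If $H(W\mid V)=\infty$, only $H(V)$ and $H(V\mid W)$ remain to be
considered, and we let first $l$ and then $k$ tend to infinity. The case
$H(V\mid W)=\infty$ is symmetric.

In the remaining case, $H(V\mid W)$ and $H(W\mid V)$ are finite, while
$H(V)$, $H(W)$, and $H(V,W)$ are infinite. Fix $\delta>0$. Choose
$Q=(V_k,W_k)$ such that $H(Q\mid V)$ and $H(Q\mid W)$ are within
$\delta$ of $H(W\mid V)$ and $H(V\mid W)$, and
$I(S;V,W\mid Q)\le\delta$. Then choose $l$ so that conditioning on $V_l$
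instead of $V$, or on $W_l$ instead of $W$, changes the conditional
entropies of $Q$ and of every $S_T$ by at most $\delta$.

Draw $S'$ from $Q$ through $P_{S\mid Q}$ with fresh randomness. Then
$P_{S'}=P_S$, and by Pinsker's inequality the law of $(S',V,W)$ is
within statistical distance $\sqrt\delta$ of that of $(S,V,W)$.

Regard $V_l$ and $W_l$ as elements of one finite set $\mathcal B$, and
$Q$ as an element of a finite cyclic group. Let $K$ be uniform on this
group, and let $R$ be as in Proposition~\ref{pr:embezzle}, with $K$ and
$R$ independent of each other and of everything else. Apply that
proposition to the conditional laws of $V_l$ and $W_l$ given $Q=z$. It
gives permutations $\phi_z$ of $\mathcal B\times[N]$ such that the
statistical distance between
\[
(S',Q,\phi_Q(V_l,R))\quad\text{and}\quad(S',Q,W_l,R)
\]
tends to $0$ as $N\to\infty$. Put
\[
V'=(V_l,R,K),\qquad W'=(\phi_Q(V_l,R),K+Q).
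\]
Any two of $V'$, $W'$, $Q$ determine the third. Therefore
\begin{gather*}
H(W'\mid V')=H(Q\mid V')=H(Q\mid V_l),\\
H(V'\mid W')=H(Q\mid W')=H(Q\mid\phi_Q(V_l,R)),\\
H(S'_T\mid V',W')=H(S_T\mid Q).
\end{gather*}
The conditional entropy of a variable on a fixed finite alphabet is
uniformly continuous in statistical distance, whatever the conditioning
alphabet \cite{af}. So $H(V'\mid W')\to H(Q\mid W_l)$ as $N\to\infty$.
For the same reason, when $N$ is large, $H(S'_T\mid V')$ and
$H(S'_T\mid W')$ differ from $H(S_T\mid V)$ and $H(S_T\mid W)$ by an
amount that tends to $0$ with $\delta$. Taking $\delta$ small and then
$N$ large completes the proof.
\end{IEEEproof}

\section{Facts Used by Section~\ref{sec:proofs}}

The following results are quoted from the literature. In the first, what
we call a perfect permutation strategy is called a perfect $Z$-aligned
permutation strategy commuting along edges.

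\begin{proposition}[Bowen, Chapman, and Vidick \cite{bcv}]
\label{pr:bcv}
There is an algorithm that maps a Turing machine $\TM$ to a tailored
game with the following properties. If $\TM$ halts, the game has a
perfect permutation strategy. Otherwise, every synchronous strategy wins
with probability at most $1/2$.
\end{proposition}

\begin{proposition}[Vidick \cite{vidick}]\label{pr:sync}
There are universal constants $C,c>0$ with the following property. Let
$\rho$ be a symmetric distribution on pairs of questions. Suppose that
an entangled strategy gives unequal answers with probability at most
$\delta$ when both players receive the same question, drawn from the
marginal of $\rho$. Then its answer distributions are within statistical
distance $C\delta^c$, on average over $\rho$, of those of a mixture of
synchronous strategies.
\end{proposition}

\begin{proposition}[Dinur, Steurer, and Vidick \cite{dsv}]
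\label{pr:dsv}
There are universal constants $C,c>0$ such that every projection game
$G$ satisfies
\[
\mathrm{val}^*(G^k)\le\bigl(1-C(1-\mathrm{val}^*(G))^c\bigr)^{k/2}.
\]
\end{proposition}

\begin{proposition}[Ab\'ert, Glasner, and Vir\'ag \cite{agv}]
\label{pr:agv}
Every conjugation-invariant probability measure on the subgroups of a
finitely generated group is the law of the stabilizer of a random point
in a measure-preserving action on a standard Borel probability space.
\end{proposition}

\begin{proposition}[van Dam and Hayden \cite{vdh}]\label{pr:embezzle}
Let $R$ take values in $[N]$, with $P\{R=j\}$ proportional to $1/j$. For
any fixed distribution $p$ on a finite set, list the masses of
$p\times P_R$ in decreasing order. The $\ell^1$ distance between this
list and that of $P_R$, padded with zeros, tends to $0$ as
$N\to\infty$.
\end{proposition}

\section{Conclusion}

For a given finite source, linear inequalities in finite conditional
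entropies extend from finite to general alphabets when there are two
auxiliary variables. With three they can fail, by almost one bit per
letter at every blocklength. So no general procedure, by quantization or
otherwise, turns every finite-alphabet converse into a general one.

Two questions remain open here. We have not obtained an unconditional
inequality of this kind, in which the law of the finite variables is
also left free. We also know no small source that exhibits the gap.

\end{document}
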